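# A Short Analysis of Primal-Dual Potential-Reduction Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof of Tütüncü's theorem on the continuous trajectories of the Kojima-Mizuno-Yoshise potential-reduction method. For a linear program with $n$ variables and strictly feasible primal and dual solutions, and for any potential parameter $\rho>n$, every trajectory converges to the analytic center of the primal-dual optimal face. The approach is tangential to the central path when $\rho<2n$. It is tangential to the optimal face when $\rho>2n$, provided that an explicit vector depending on the initial point is nonzero. When $\rho=2n$, the two directions combine. The proof represents a trajectory by two positive vectors. Their sums and their componentwise product force convergence, and differentiating one quadratic identity gives the direction in all three regimes. The same identity covers the case in which the explicit vector vanishes.

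**Key words:** linear programming, potential-reduction methods, central path, analytic center, continuous trajectories.

**AMS subject classification:** 90C05, 90C51

## 1 Introduction

An interior-point method for linear programming assigns a search direction to each strictly feasible point. The integral curves of this vector field describe the method in the limit of small steps, and it is natural to ask where they end and from which direction they arrive. For the central path and its weighted variants, the answers are classical; see Adler and Monteiro [1] and Güler [3]. Monteiro [10] studied the trajectories of primal potential-reduction methods.

Tütüncü [14] answered both questions for the primal-dual method of Kojima, Mizuno, and Yoshise (KMY) [8], assuming strict primal-dual feasibility and a potential parameter $\rho>n$. The trajectories converge to the analytic center of the optimal face [14, Theorem 4.3], and their direction of arrival changes at $\rho=2n$ [14, Section 5]. The proof goes through level sets of the potential function, weighted barrier subproblems, accumulation points, and limits of pseudo-inverses of varying matrices. The revised version [15] describes convergence as already known. To our knowledge it goes back to Kojima, Megiddo, Noma, and Yoshise [6]; see also [7]. Our comparisons and theorem numbers refer to the text of [14].

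General results on weighted paths offer other routes. Monteiro and Tsuchiya [11] analyze limiting derivatives of trajectories for monotone complementarity problems. Stoer and Wechs [13] and Halická [4] prove analyticity at the boundary point. The shortest earlier route we know combines the explicit formula for the KMY weights with analyticity of the weighted centers in the barrier parameter and the weights. That route moves the work into the analyticity theorem, which requires control of the rescaled variables at the boundary, a reformulation with a nonsingular Jacobian there, and the implicit function theorem.

Here we prove convergence and the direction of arrival without these steps. After a linear change of variables, a trajectory becomes a pair of positive vectors $z,r$ satisfying
$$z\circ r=e+\varepsilon q,\qquad e^Tr=n,\qquad e^Tz=n+O(\mu),$$
where $q$ is constant and $\mu,\varepsilon$ are decaying exponentials. These relations alone show that the trajectory exists for all positive times and that $z,r\to e$. We also have the exact identity
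$$z-e=\mu Kr+\varepsilon Pq-P[(z-e)\circ(r-e)]$$
with constant matrices $K$ and $P$. Its last term is of second order, so the direction of arrival is decided by comparing $\mu$ with $\varepsilon$. We need no accumulation points, no limits of matrix inverses, and no theorem about weighted paths.

Several ingredients are borrowed. The formula for the weights is in [14], and we only shorten its derivation. Separating large from small variables is standard, for instance in Bonnans and Gonzaga [2]. Dividing the small variables by $\mu$ is the device behind [4, 13]. Combining orthogonality with the arithmetic-geometric mean inequality is the classical approach to the limit of the central path; see McLinden [9] and [12]. Our contribution is the reduction of the whole theorem to the two displays above. The report [14] also has preliminary results on a second, Iri-Imai type vector field, which is not part of this theorem and is not considered here.

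Section 2 defines the direction and lists the standard facts we use. Section 3 derives the identities, Section 4 proves convergence, and Section 5 finds the direction of arrival. Throughout, $e$ is the all-ones vector, $\circ$ is the componentwise product, and powers of vectors are taken componentwise. We write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. A dot denotes a derivative in $t$, a superscript $+$ denotes the pseudo-inverse, and $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$ along a fixed trajectory.

## 2 The Primal-Dual Potential-Reduction Direction

Consider the problem $\min\{c^Tx: Ax=b,\ x\ge0\}$, where $A\in\mathbb R^{m\times n}$ has rank $m$ and $0<m<n$. Let the rows of $G$ form a basis of $\ker A$, so that $\ker G=(\ker A)^\perp$. The dual slacks are the vectors $s\ge 0$ with $Gs=Gc$. We assume throughout that
$$\mathcal F^0:=\{(x,s)>0: Ax=b,\ Gs=Gc\}$$
is nonempty.

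The following textbook facts are needed to state the theorem; see, e.g., [12]. The optimal face $\Omega$, consisting of the feasible pairs with $x^Ts=0$, is nonempty and bounded. There is a partition $\mathcal B\cup\mathcal N=\{1,\dots,n\}$ such that $x_{\mathcal N}=0$ and $s_{\mathcal B}=0$ on $\Omega$, while $(x_{\mathcal B},s_{\mathcal N})>0$ at some point of $\Omega$. The *analytic center* $(x^*,s^*)$ is the unique maximizer, among such points, of
$$\sum_{j\in\mathcal B}\ln x_j+\sum_{j\in\mathcal N}\ln s_j. \tag{1}$$
Either index set may be empty. The *central path* consists of the points of $\mathcal F^0$ at which $x\circ s$ is a multiple of $e$.

Fix $\rho>n$. The KMY method reduces the potential $\rho\ln(x^Ts)-\sum_j\ln(x_js_j)$. Its trajectories are the solutions in $\mathcal F^0$ of
$$A\dot x=0,\qquad G\dot s=0,\qquad s\circ\dot x+x\circ\dot s=\frac{x^Ts}{\rho}\,e-x\circ s, \tag{2}$$
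starting from an arbitrary $(x^0,s^0)\in\mathcal F^0$ at $t=0$.

The square linear system (2) for $(\dot x,\dot s)$ is nonsingular, because a solution $(u,v)$ of its homogeneous version satisfies $0=u^Tv=-\sum_j (s_j/x_j)u_j^2$. Hence (2) defines a smooth vector field on $\mathcal F^0$. By the standard theory of differential equations [5, Chapter 8], there is a unique solution on a maximal forward interval $[0,t_+)$. If $t_+<\infty$, this solution cannot remain in a compact subset of $\mathcal F^0$.

## 3 Potential-Reduction Trajectories

Let $p=x^0\circ s^0$, and put
$$\theta=\frac n\rho\in(0,1),\qquad \mu_0=\frac{e^Tp}{n},\qquad q=\frac{p}{\mu_0}-e.$$
Note that $e^Tq=0$. Two time scales govern the trajectory:
$$\mu(t)=\mu_0\exp\{-(1-\theta)t\},\qquad \varepsilon(t)=\exp\{-\theta t\}.$$

**Lemma 3.1** *On $[0,t_+)$ we have $x\circ s=\mu\,(e+\varepsilon q)$.*

**Proof:** By (2), $w=x\circ s$ satisfies the linear equation $\dot w=(e^Tw/\rho)e-w$. Summing its components gives $e^Tw=n\mu$. It follows that $w-\mu e$ has derivative $-(w-\mu e)$, so $w-\mu e=\exp\{-t\}\mu_0q=\mu\varepsilon q$. ∎

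Next we group the variables that are positive at $(x^*,s^*)$ and scale them to one. Define an invertible linear map $\Lambda(u,v)=(\alpha,\beta)$ on $\mathbb R^n\times\mathbb R^n$ by
$$(\alpha_j,\beta_j)=\begin{cases}(u_j/x_j^*,\ x_j^*v_j), & j\in\mathcal B,\\[2pt] (v_j/s_j^*,\ s_j^*u_j), & j\in\mathcal N.\end{cases}$$
Then $\alpha\circ\beta=u\circ v$ and $\Lambda(x^*,s^*)=(e,0)$. Let
$$M=\Lambda(\ker A\times\ker G),\qquad T=\{\alpha:(\alpha,0)\in M\},$$
and let $P$ be the orthogonal projection onto $T$. Thus $M$ is the space of feasible directions, and $T$ represents the directions along the optimal face.

**Lemma 3.2** *We have $Pe=0$. Moreover, there is a matrix $K$ such that every $(\alpha,\beta)\in M$ satisfies*
$$\alpha^T\beta=0,\qquad P\beta=0,\qquad \alpha=P\alpha+K\beta. \tag{3}$$

**Proof:** Let $\gamma\in T$. For small $|\tau|$, the pair $\Lambda^{-1}(e+\tau\gamma,0)$ lies in $\Omega$. By (1), $\sum_j\ln(1+\tau\gamma_j)$ is maximal at $\tau=0$. Hence $e^T\gamma=0$, which proves $Pe=0$.

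The equation $\alpha^T\beta=0$ holds because $\ker A\perp\ker G$. Applying it also to $(\alpha+\gamma,\beta)\in M$ gives $\gamma^T\beta=0$, so $P\beta=0$.

Finally, two elements of $M$ with the same $\beta$ have first components that differ by an element of $T$. Therefore $\alpha-P\alpha$ is a well-defined linear function of $\beta$. Let $K$ be any linear extension of this function to $\mathbb R^n$. ∎

Define positive vectors $z(t)$ and $r(t)$ by
$$\Lambda(x(t),s(t))=(z(t),\ \mu(t)\,r(t)).$$
Lemma 3.1 and the feasibility of $(x,s)$ and $(x^*,s^*)$ give
$$z\circ r=e+\varepsilon q,\qquad (z-e,\ \mu r)\in M. \tag{4}$$

**Lemma 3.3** *On $[0,t_+)$ we have*
$$e^Tr=n,\qquad e^Tz=n+\mu\,e^TKr, \tag{5}$$
$$z-e=\mu Kr+\varepsilon Pq-P[(z-e)\circ(r-e)]. \tag{6}$$

**Proof:** Apply (3) to $(z-e,\mu r)$. The first equation gives $e^Tr=z^Tr=n$, and the second gives $Pr=0$. The third reads
$$z-e=P(z-e)+\mu Kr. \tag{7}$$
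Multiplying (7) by $e^T$ and using $Pe=0$ completes (5). Next, (4) gives
$$z-e=\varepsilon q-(r-e)-(z-e)\circ(r-e).$$
Substitute this into the term $P(z-e)$ of (7). Since $P(r-e)=0$, the result is (6). ∎

## 4 Convergence of the Trajectories

Convergence follows from the product in (4) and the two sums in (5).

**Theorem 4.1** *Let $\rho>n$ and $(x^0,s^0)\in\mathcal F^0$. The solution of (2) exists for all $t\ge0$, and $z(t)\to e$, $r(t)\to e$. In particular, $(x(t),s(t))$ converges to the analytic center $(x^*,s^*)$.*

**Proof:** By (5), the positive vector $r$ is bounded on $[0,t_+)$, and hence so is $z$. Their product $(1-\varepsilon)e+\varepsilon p/\mu_0$ has components bounded away from zero, so the same is true of $z$ and $r$. If $t_+$ were finite, $\mu$ would also be bounded away from zero, and $(x,s)=\Lambda^{-1}(z,\mu r)$ would remain in a compact subset of $\mathcal F^0$. Thus $t_+=\infty$.

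Now $\mu,\varepsilon\to0$, so (4) and (5) give
$$\|z^{1/2}-r^{1/2}\|^2=e^Tz+e^Tr-2e^T(e+\varepsilon q)^{1/2}\ \longrightarrow\ n+n-2n=0.$$
Since $z^{1/2}\circ r^{1/2}\to e$, both $z$ and $r$ tend to $e$. Therefore $(x,s)\to\Lambda^{-1}(e,0)=(x^*,s^*)$. ∎

## 5 Asymptotic Behavior of the Trajectories

We obtain the velocity by differentiating (6).

**Theorem 5.1** *For every $\rho>n$ and $(x^0,s^0)\in\mathcal F^0$,*
$$\dot z=\dot\mu\,Ke+\dot\varepsilon\,Pq+o(\mu+\varepsilon),\qquad \frac{d}{dt}(\mu r)=\dot\mu\,e+o(\mu). \tag{8}$$

**Proof:** Recall that $\dot\mu=-(1-\theta)\mu$ and $\dot\varepsilon=-\theta\varepsilon$. Differentiating (4) gives $z\circ\dot r=\dot\varepsilon q-r\circ\dot z$, so $\dot r=O(\varepsilon+\|\dot z\|)$. Differentiating (6) gives
$$\dot z=\dot\mu Kr+\dot\varepsilon Pq+\mu K\dot r-P[\dot z\circ(r-e)+(z-e)\circ\dot r]. \tag{9}$$
Since $\mu$, $z-e$, and $r-e$ tend to zero, (9) implies
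$$\dot z=\dot\mu Ke+\dot\varepsilon Pq+o(\mu+\varepsilon+\|\dot z\|).$$
Taking norms and moving $o(\|\dot z\|)$ to the left shows that $\dot z=O(\mu+\varepsilon)$. This proves the first formula. It also shows that $\dot r\to0$, so $\dot\mu r+\mu\dot r=\dot\mu e+o(\mu)$. ∎

It remains to express (8) in the original variables. Following [14], let
$$\xi_{\mathcal B}=X^*_{\mathcal B}(A_{\mathcal B}X^*_{\mathcal B})^+A_{\mathcal N}(s^*_{\mathcal N})^{-1},\qquad
\sigma_{\mathcal N}=S^*_{\mathcal N}(G_{\mathcal N}S^*_{\mathcal N})^+G_{\mathcal B}(x^*_{\mathcal B})^{-1},$$
$$\pi_{\mathcal B}=X^*_{\mathcal B}P_{\mathcal B}\,p_{\mathcal B},\qquad \pi_{\mathcal N}=S^*_{\mathcal N}P_{\mathcal N}\,p_{\mathcal N},$$
where $P_{\mathcal B}$ and $P_{\mathcal N}$ are the orthogonal projections onto $\ker(A_{\mathcal B}X^*_{\mathcal B})$ and $\ker(G_{\mathcal N}S^*_{\mathcal N})$. Listing the $\mathcal B$ block first, define $d=(d_x,d_s)$ and $f=(f_x,f_s)$ by
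$$d_x=\begin{bmatrix}\xi_{\mathcal B}\\ -(s^*_{\mathcal N})^{-1}\end{bmatrix},\quad
d_s=\begin{bmatrix}-(x^*_{\mathcal B})^{-1}\\ \sigma_{\mathcal N}\end{bmatrix},\quad
f_x=\begin{bmatrix}\pi_{\mathcal B}\\ 0\end{bmatrix},\quad
f_s=\begin{bmatrix}0\\ \pi_{\mathcal N}\end{bmatrix}.$$

**Lemma 5.1** *We have $P=\operatorname{diag}(P_{\mathcal B},P_{\mathcal N})$, $\Lambda^{-1}(Pq,0)=f/\mu_0$, and $\Lambda^{-1}(Ke,e)=-d$.*

**Proof:** By definition, $T=\ker(A_{\mathcal B}X^*_{\mathcal B})\times\ker(G_{\mathcal N}S^*_{\mathcal N})$. This gives the first claim. The second follows from $Pq=Pp/\mu_0$.

By (4) and (7), $(Kr,r)\in M$ and $Kr\perp T$. Letting $t\to\infty$ gives $(Ke,e)\in M$ and $Ke\perp T$. So $(u,v)=\Lambda^{-1}(Ke,e)$ satisfies $u_{\mathcal N}=(s^*_{\mathcal N})^{-1}$, $u_{\mathcal B}=X^*_{\mathcal B}(Ke)_{\mathcal B}$, and $Au=0$. Thus $(Ke)_{\mathcal B}$ solves
$$A_{\mathcal B}X^*_{\mathcal B}\,y=-A_{\mathcal N}(s^*_{\mathcal N})^{-1}$$
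and is orthogonal to the kernel of this system. It is therefore the minimum-norm solution, and $u_{\mathcal B}=-\xi_{\mathcal B}$. The calculation for $v$ is symmetric. ∎

**Corollary 5.1** *For every $\rho>n$ and $(x^0,s^0)\in\mathcal F^0$,*
$$\exp\{(1-\theta)t\}\,(\dot x_{\mathcal N},\dot s_{\mathcal B})\to-(1-\theta)\mu_0\big((s^*_{\mathcal N})^{-1},(x^*_{\mathcal B})^{-1}\big).$$
*The full velocity satisfies*
$$\begin{aligned}
\exp\{(1-\theta)t\}\,(\dot x,\dot s)&\to(1-\theta)\mu_0\,d &&\text{if } \rho<2n,\\
\exp\{t/2\}\,(\dot x,\dot s)&\to\frac{\mu_0}{2}\,d-\frac{1}{2\mu_0}\,f &&\text{if } \rho=2n,\\
\exp\{\theta t\}\,(\dot x,\dot s)&\to-\frac{\theta}{\mu_0}\,f &&\text{if } \rho>2n.
\end{aligned}$$
*Whenever the primal part of this limit is nonzero, $\dot x/\|\dot x\|$ converges to its normalization. The same holds for the dual part and $\dot s/\|\dot s\|$.*

**Proof:** The first assertion is the second formula in (8). Applying $\Lambda^{-1}$ to (8) and using Lemma 5.1 gives
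$$(\dot x,\dot s)=(1-\theta)\,\mu\,d-\frac{\theta}{\mu_0}\,\varepsilon f+o(\mu+\varepsilon).$$
The ratio $\varepsilon/\mu=\mu_0^{-1}\exp\{(1-2\theta)t\}$ tends to zero if $\rho<2n$, is constant if $\rho=2n$, and tends to infinity if $\rho>2n$. The three limits follow. ∎

The vector $d$ is nonzero and depends on neither $\rho$ nor the initial point. By Lemma 3.1, a trajectory with $q=0$ follows the central path, so $d$ is the limiting direction of that path. The vector $f$ is parallel to $\Omega$ by Lemma 5.1. Hence trajectories arrive tangentially to the central path when $\rho<2n$, and tangentially to the optimal face when $\rho>2n$ and $f\ne0$. When $\rho=2n$, they arrive along $d-f/\mu_0^2$.

Corollary 5.1 contains Theorems 5.1–5.3 of [14]. It also gives Corollary 5.1 of [14], once two misprints there are corrected to agree with the theorems preceding it: the blocks $(s^*_{\mathcal N})^{-1}$ and $(x^*_{\mathcal B})^{-1}$ need minus signs, and $\pi_{\mathcal N}$ belongs in the $\mathcal N$ block.

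The normalized directions in [14, Theorem 5.3] are defined only when $\pi_{\mathcal B}\neq0$ and $\pi_{\mathcal N}\neq0$, respectively. The first condition fails, for example, whenever the primal optimum is unique. Our final result, which is not needed above, gives the velocity in these cases.

**Proposition 5.1** *Let $\rho>n$ and $(x^0,s^0)\in\mathcal F^0$. If $\pi_{\mathcal B}=0$, then $\dot x/\mu\to(1-\theta)d_x$. If $\pi_{\mathcal N}=0$, then $\dot s/\mu\to(1-\theta)d_s$.*

**Proof:** Suppose that $\pi_{\mathcal B}=0$, that is, $(Pq)_{\mathcal B}=0$. Since $P$ is block diagonal, the $\mathcal B$ rows of (6) give
$$(z-e)_{\mathcal B}=O(\mu)+o(\|(z-e)_{\mathcal B}\|),$$
so $(z-e)_{\mathcal B}=O(\mu)$. Since $\dot r\to0$, the $\mathcal B$ rows of (9) then give
$$\dot z_{\mathcal B}=\dot\mu(Ke)_{\mathcal B}+o(\mu+\|\dot z_{\mathcal B}\|).$$
Hence $\dot z_{\mathcal B}/\dot\mu\to(Ke)_{\mathcal B}$. Together with the second formula in (8) and Lemma 5.1, this gives $\dot x/\dot\mu\to-d_x$, which is the first claim. The second is symmetric. ∎

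In particular, when $f=0$ the trajectory arrives tangentially to the central path for every $\rho>n$.

## References

[1] I. Adler and R. D. C. Monteiro, "Limiting behavior of the affine scaling continuous trajectories for linear programming problems," *Mathematical Programming*, 50 (1991) pp. 29–51.

[2] J. F. Bonnans and C. C. Gonzaga, "Convergence of interior point algorithms for the monotone linear complementarity problem," *Mathematics of Operations Research*, 21 (1996) pp. 1–25.

[3] O. Güler, "Limiting behavior of weighted central paths in linear programming," *Mathematical Programming*, 65 (1994) pp. 347–363.

[4] M. Halická, "Analytical properties of the central path at boundary point in linear programming," *Mathematical Programming*, 84 (1999).

[5] M. W. Hirsch and S. Smale, *Differential Equations, Dynamical Systems, and Linear Algebra* (Academic Press, New York, 1974).

[6] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538 (Springer-Verlag, Berlin, 1991).

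[7] M. Kojima, S. Mizuno, and T. Noma, "Limiting behavior of trajectories generated by a continuation method for monotone complementarity problems," *Mathematics of Operations Research*, 15 (1990) pp. 662–675.

[8] M. Kojima, S. Mizuno, and A. Yoshise, "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," *Mathematical Programming*, 50 (1991) pp. 331–342.

[9] L. McLinden, "An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem," *Pacific Journal of Mathematics*, 88 (1980) pp. 101–161.

[10] R. D. C. Monteiro, "On the continuous trajectories for a potential reduction algorithm for linear programming," *Mathematics of Operations Research*, 17 (1992) pp. 225–253.

[11] R. D. C. Monteiro and T. Tsuchiya, "Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem," *Mathematics of Operations Research*, 21 (1996) pp. 793–814.

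[12] C. Roos, T. Terlaky, and J.-Ph. Vial, *Interior Point Methods for Linear Optimization*, revised ed. (Springer, New York, 2005).

[13] J. Stoer and M. Wechs, "On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems," *Numerische Mathematik*, 81 (1999) pp. 631–645.

[14] R. H. Tütüncü, "Continuous trajectories for primal-dual potential-reduction methods," Research Report 01-CNA-012, Department of Mathematical Sciences, Carnegie Mellon University, September 2001.

[15] R. H. Tütüncü, "Asymptotic behavior of continuous trajectories for primal-dual potential-reduction methods," *SIAM Journal on Optimization*, 14 (2003) pp. 402–414.
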